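\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Sc}{\mathcal{S}}
\DeclareMathOperator{\sgn}{sgn}

\title{A Short Proof that the t-SNE Energy Has\\ Infinitely Many Critical Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Haridas and Murray showed that the t-SNE energy of radially symmetric data has infinitely many distinct critical points, assuming two conjectures about its gradient flow. We give a short proof of this conclusion which uses neither the conjectures nor the flow. We minimize the energy over couplings that embed the data in a line and change sign when the data are rotated by $\pi/k$. The minimum values are critical values, they converge as $k\to\infty$, and each lies strictly below the limit, so there are infinitely many of them. A brief additional argument recovers the conditional statement that infinitely many distinct critical points are induced by maps. For the standard kernel it needs only one of the two conjectures.
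\end{abstract}

\section{Introduction}

The t-SNE algorithm \citep{vdMH} draws a low-dimensional picture of a data set by running gradient descent on a non-convex energy. The picture depends on the initialization, and one would like to know how many configurations can bring the descent to a halt.

For radially symmetric data in $\R^d$ embedded in $\R^m$, with $d,m\ge2$, \citet[Theorem~16]{HM} proved that there are infinitely many, even up to isometries. Their theorem is conditional on two conjectures: that moments stay bounded along the gradient flow, and that a flow which starts at a map also ends at one. The proof constructs the flow, shows by a commutator estimate that it preserves symmetries, computes a second variation at the constant map, and determines which pairs of symmetries exclude one another.

Here we replace these four steps with a comparison of minimum values. Two choices make this possible. We embed the data in a \emph{line}, where attraction dominates repulsion at large scales and compactness is elementary. We also distinguish critical points by their \emph{energies}, so that no symmetries have to be classified. The argument is organized as follows:

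\begin{enumerate}
\item Section~\ref{sec:model} recalls the energy and lists the assumptions. Section~\ref{sec:sym} defines symmetry classes $\Sc_k$ whose minimizers are critical points, and a fully symmetric class $\Sc_\infty$ which contains their limits as $k\to\infty$.
\item Section~\ref{sec:nonmin} shows that no member of $\Sc_\infty$ minimizes the energy on $\Sc_k$.
\item Section~\ref{sec:min} shows that the minimum $e_k$ on $\Sc_k$ is attained. It follows that $e_k<e_\infty$ and $e_k\to e_\infty$, which gives infinitely many distinct critical points with no conjecture (Theorem~\ref{thm:main}).
\item Section~\ref{sec:maps} shows that, under the conjectures, infinitely many distinct critical points are induced by maps (Theorem~\ref{thm:maps}). This is the form in which Haridas and Murray obtain their result. The moment conjecture can be dropped for the standard kernel.
\end{enumerate}

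The energy is defined on couplings, and we do not know whether the minimizers in Theorem~\ref{thm:main} are always induced by maps. This is the only reason for Section~\ref{sec:maps}. Like \citet{HM}, we make no claim about stability. The proofs rely only on textbook results, chiefly Prokhorov's theorem and, in Section~\ref{sec:maps}, the basic theory of ordinary differential equations.

\subsection{Related Literature}

The model and its first variation are taken from \citet{HM}. So is the idea of pairing an isometry of the data with an isometry of the target and then excluding trivial solutions by their energy. Section~\ref{sec:maps} follows their strategy of descending from symmetric initial data.

That symmetric minimizers are critical is an instance of the principle of \citet{Palais}, which we check directly. Minimizing over $k$-fold symmetric functions and comparing the resulting levels is a classical way to obtain many solutions of elliptic equations on annuli \citep{Coffman,Li,CF}. \citet{BW} used functions that change sign under an isometry to rule out radial solutions.

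Minimization of the t-SNE energy over couplings was studied by \citet{AF}. For compactly supported densities, \citet{GA} prove tightness of near-minimizers and existence of a stationary minimizer. Our Lemma~\ref{lem:compact} is a one-dimensional relative of their tightness argument, which also counts pairs in cells and passes from pairwise distances to positions. \citet{JW} prove boundedness of the flow and existence of minimizers for finite data. Other large data limits appear in \citet{MPlimits} and \citet{CHMP}; the latter find infinitely many relaxed minimizers of a local limiting energy when $d=m=1$. For multidimensional scaling, the question of maps versus couplings is treated by \citet{MPmaps}.

\section{Energetic model}\label{sec:model}

\subsection{The Energy and its Critical Points}

Fix $d,m\ge2$, a Borel probability measure $\mu$ on $\R^d$, a bandwidth $\sigma:\R^d\to(0,\infty)$ and a function $\eta:\R^m\to[0,\infty)$. Standard t-SNE has $\eta(y)=|y|^2$. Put $\ell=\log(1+\eta)$, $q=1/(1+\eta)$ and
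\[
\gamma(x,x')=\frac{e^{-|x-x'|^2/2\sigma(x)^2}}{\int e^{-|x-x''|^2/2\sigma(x)^2}\,\mu(dx'')},
\qquad
\Xi(x,x')=\frac{\gamma(x,x')+\gamma(x',x)}2 .
\]
Both kernels are positive and have integral one against $\mu\otimes\mu$.

A \emph{coupling} is a probability measure $\nu$ on $\R^d\times\R^m$ with first marginal $\mu$. We write $d\nu\,d\nu'$ for $\nu(dx\,dy)\,\nu(dx'dy')$. The t-SNE energy is
\[
\Cc(\nu)=\Ac(\nu)+\log I(\nu),\qquad
\Ac(\nu)=\iint\Xi(x,x')\,\ell(y-y')\,d\nu\,d\nu',\qquad
I(\nu)=\iint q(y-y')\,d\nu\,d\nu'.
\]
In $\Ac$ one may replace $\Xi$ by $\gamma$. A Borel map $T:\R^d\to\R^m$ is identified with the coupling $(\mathrm{id},T)_\sharp\mu$ that it induces. The zero map has energy $0$.

A coupling $\nu$ is a \emph{critical point} if the field
\[
\Ec[\nu](x,y)=2\int\Big(\Xi(x,x')-\frac{q(y-y')}{I(\nu)}\Big)\nabla\ell(y-y')\,\nu(dx'dy')
\]
vanishes $\nu$-almost everywhere. Two couplings are \emph{equivalent} if one is the image of the other under $\phi\times\psi$ for isometries $\phi$ of $\R^d$ and $\psi$ of $\R^m$. Otherwise they are \emph{distinct}.

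\subsection{Assumptions}

The following are in force throughout.
\begin{enumerate}[label=(\Roman*)]
\item\label{A1} $\eta(y)$ depends only on $|y|$, and vanishes exactly at $y=0$.
\item\label{A2} $\eta$ is $C^2$, and $D^2\eta$ and $\nabla\eta/(1+\eta)$ are bounded.
\item\label{A3} $\sigma$ is continuous.
\item\label{A4} $\mu$ and $\sigma$ are radially symmetric, and $\mu(\{0\})=0$.
\end{enumerate}
This is the Euclidean setting of \citet[Section~6]{HM}, without their lower bound on $\sigma$. The condition $\mu(\{0\})=0$ enters their proof through their Proposition~14, which requires almost every point to have a full orbit. Some such condition is needed, since all maps are equivalent when $\mu=\delta_0$. Remark~\ref{rem:atom} extends our unconditional result to every other radial $\mu$.

When introducing $\eta$, \citet[Section~2.3]{HM} take it to be comparable to the squared distance. We use the lower bound only where we say so:
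\begin{enumerate}[label=(\Roman*),start=5]
\item\label{A5} $\eta(y)\ge c|y|^2$ for some $c>0$.
\end{enumerate}
The standard kernel satisfies \ref{A1}, \ref{A2} and \ref{A5}.

We record three immediate consequences of \ref{A1}--\ref{A4}. First, $\ell$ and $q$ have bounded first and second derivatives. Let $L=\sup|\nabla\ell|$. Since $\Xi$ and $q/I(\nu)$ both have integral one,
\begin{equation}\label{eq:L1}
\int|\Ec[\nu]|\,d\nu\le4L .
\end{equation}
Second, $q$ is bounded and continuous and $\Xi\,\ell$ is nonnegative and continuous. Hence $I$ is continuous and $\Cc$ is lower semicontinuous under weak convergence. Third, a probability measure has at most one center of symmetry, because two would make it invariant under a translation. An isometry preserving $\mu$ is therefore orthogonal, and so \emph{equivalent couplings have equal energy}.

\section{Symmetry invariant couplings}\label{sec:sym}

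Write $x=(r\cos\theta,r\sin\theta,z)$ with $z\in\R^{d-2}$, and let $R_\alpha$ be the rotation which adds $\alpha$ to $\theta$. By \ref{A4}, $r>0$ for $\mu$-almost every $x$. Identify $\R$ with the first coordinate axis of $\R^m$. Among the couplings concentrated on $\R^d\times\R$, let
\begin{itemize}
\item $\Sc_k$, for $k=1,2,\dots$, consist of those invariant under $G_k(x,y)=(R_{\pi/k}x,-y)$;
\item $\Sc_\infty$ consist of those invariant under $(x,y)\mapsto(R_\alpha x,\pm y)$ for every $\alpha$ and both signs.
\end{itemize}
These classes are weakly closed and contain the zero map, and $\Sc_\infty\subseteq\Sc_k$.

Let $\nu\in\Sc_k$. As $\nabla\ell(y)$ is parallel to $y$, the field $\Ec[\nu]$ on $\R^d\times\R$ points along $\R$, and we regard it as a scalar. Changing variables by $G_k$ in its definition gives
\begin{equation}\label{eq:odd}
\Ec[\nu]\circ G_k=-\Ec[\nu].
\end{equation}

\begin{lemma}\label{lem:limit}
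If $\nu_j\in\Sc_{k_j}$ with $k_j\to\infty$, and $\nu_j\to\nu$ weakly, then $\nu\in\Sc_\infty$.
\end{lemma}

\begin{proof}
Let $G(x,y)=(R_\alpha x,\pm y)$. Choose integers $n_j$, even for the plus sign and odd for the minus sign, with $n_j\pi/k_j\to\alpha$. If $f$ is continuous with compact support, then $f\circ G_{k_j}^{n_j}\to f\circ G$ uniformly. Passing to the limit in $\int f\circ G_{k_j}^{n_j}\,d\nu_j=\int f\,d\nu_j$ gives $\int f\circ G\,d\nu=\int f\,d\nu$.
\end{proof}

\begin{lemma}\label{lem:crit}
For $k<\infty$, every minimizer $\nu$ of $\Cc$ on $\Sc_k$ is a critical point.
\end{lemma}

\begin{proof}
Let $\tau=\sgn\Ec[\nu]$, and let $\nu_t$ be the image of $\nu$ under $(x,y)\mapsto(x,y+t\tau(x,y))$. By \eqref{eq:odd} this map commutes with $G_k$, so $\nu_t\in\Sc_k$ for all $t\in\R$. Since $\Cc(\nu)$ is finite and $\tau$, $\nabla\ell$ and $\nabla q$ are bounded, we may differentiate under the integrals:
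\[
0=\frac{d}{dt}\Big|_{t=0}\Cc(\nu_t)=\int\tau\,\Ec[\nu]\,d\nu=\int|\Ec[\nu]|\,d\nu. \qedhere
\]
\end{proof}

\section{Non-minimality of fully symmetric couplings}\label{sec:nonmin}

Fix $k<\infty$. We perturb with the square wave $u=u_k$, defined by $u(x)=(-1)^{\lfloor k\theta/\pi\rfloor}$ for $r>0$ and $u(x)=0$ for $r=0$. It satisfies $u\circ R_{\pi/k}=-u$. The Gaussian form of $\gamma$ enters only through the inequality
\begin{equation}\label{eq:kappa}
\kappa(x,x'):=\frac1{4\pi^2}\int_0^{2\pi}\!\!\int_0^{2\pi}\gamma(R_\alpha x,R_\beta x')\,u(R_\alpha x)\,u(R_\beta x')\,d\alpha\,d\beta>0
\qquad(r,r'>0).
\end{equation}
To prove it, write $\gamma(x,x')=w\,e^{b\cos(\theta-\theta')}$, where $w>0$ and $b=rr'/\sigma(x)^2>0$ do not depend on the angles. Multiplying the power series in $e^{b\cos\theta}=\exp(be^{i\theta}/2)\exp(be^{-i\theta}/2)$ shows that all Fourier coefficients $c_n$ of this function are positive. Thus $\kappa=w\sum_nc_n|\hat u_n|^2>0$, where $\hat u_n$ are the Fourier coefficients of $u$ in $\theta$.

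\begin{lemma}\label{lem:wave}
For all small $a>0$ the map $au_k\in\Sc_k$ has negative energy.
\end{lemma}

\begin{proof}
Let $\lambda=\ell(2a)>0$. By rotation invariance of $\mu$ and \eqref{eq:kappa},
\[
\bar\kappa:=\iint\gamma(x,x')u(x)u(x')\,d\mu\,d\mu'=\iint\kappa\,d\mu\,d\mu'>0 .
\]
Almost everywhere $\ell(au(x)-au(x'))=\frac\lambda2(1-u(x)u(x'))$, so $\Ac=\frac\lambda2(1-\bar\kappa)$. The values $\pm a$ are equally likely, so $I=\frac12(1+e^{-\lambda})$. Hence
\begin{equation}\label{eq:cosh}
\Cc(au)=\log\cosh(\lambda/2)-\bar\kappa\lambda/2\le\lambda^2/8-\bar\kappa\lambda/2,
\end{equation}
and $\lambda\to0$ as $a\to0$.
\end{proof}

Any other member of $\Sc_\infty$ can be improved by correlating the sign of $y$ with $u(x)$. This lowers the attraction and leaves the repulsion unchanged.

\begin{proposition}\label{prop:tilt}
For every $\nu\in\Sc_\infty$ of finite energy there is $\tilde\nu\in\Sc_k$ with $\Cc(\tilde\nu)<\Cc(\nu)$.
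\end{proposition}

\begin{proof}
If $\nu$ is the zero map, apply Lemma~\ref{lem:wave}. Otherwise some $a>0$ lies in the support of the law of $|y|$. As $\ell(0)<\ell(2a)$, there is an open interval $J\subseteq(0,\infty)$ around $a$ with $\ell(t-t')<\ell(t+t')$ for all $t,t'\in J$. Set
\[
h(y)=\sgn(y)\,\mathbf 1_J(|y|),\qquad \tilde\nu=\big(1+u(x)h(y)\big)\,\nu .
\]
The function $u(x)h(y)$ changes sign under each of $y\mapsto-y$ and $x\mapsto R_{\pi/k}x$, and both preserve $\nu$. So $\tilde\nu$ has the same two marginals as $\nu$ and is $G_k$-invariant. In particular $\tilde\nu\in\Sc_k$ and $I(\tilde\nu)=I(\nu)$.

Expand $\Ac(\tilde\nu)$. The terms linear in $h$ vanish, being odd under $(y,y')\mapsto(-y,-y')$. In the quadratic term, average over independent rotations of $x,x'$ and independent sign changes of $y,y'$, all of which preserve $\nu\otimes\nu$. This gives
\[
\Cc(\tilde\nu)-\Cc(\nu)=\frac12\iint_{|y|,|y'|\in J}\kappa(x,x')\Big[\ell\big(|y|-|y'|\big)-\ell\big(|y|+|y'|\big)\Big]\,d\nu\,d\nu'<0. \qedhere
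\]
\end{proof}

\section{Existence of minimizers and their limits}\label{sec:min}

It remains to prove compactness. The reason it holds is that spreading the data over a length $\Lambda$ of the line costs about $2\log\Lambda$ in attraction, but gains only about $\log\Lambda$ in repulsion.

\begin{lemma}\label{lem:compact}
Assume \ref{A5}. Every sequence $\nu_n$ in $\bigcup_k\Sc_k$ with $\Cc(\nu_n)\le0$ has a weakly convergent subsequence.
\end{lemma}

\begin{proof}
Write $I_n=I(\nu_n)$ and $D=|y-y'|$, and consider the probability measures $M_n=\nu_n\otimes\nu_n$ and $P_n=\Xi\,M_n$. The density $\Xi$ is positive and integrable, and its law under $M_n$ does not depend on $n$. Hence, for any Borel sets $B_n$,
\begin{equation}\label{eq:contig}
M_n(B_n)\to0\quad\Longleftrightarrow\quad P_n(B_n)\to0 .
\end{equation}
For $i\in\mathbb Z$ let $p_i=\nu_n(i\le y<i+1)$. Then $I_n\ge q_0\sum_ip_i^2$, where $q_0=\min_{[-1,1]}q>0$. By Cauchy--Schwarz, for $\Lambda\ge1$,
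\[
M_n(D\le\Lambda)\le\sum_{|i-j|\le\Lambda+1}p_ip_j\le5\Lambda\sum_ip_i^2\le5\Lambda I_n/q_0 .
\]
Suppose that $I_n\to0$ along a subsequence. Then $M_n(D\le I_n^{-3/4})\to0$, so $P_n(D>I_n^{-3/4})\to1$ by \eqref{eq:contig}. Now \ref{A5} gives the contradiction
\[
\Cc(\nu_n)\ge(1-o(1))\log\big(1+cI_n^{-3/2}\big)+\log I_n\to\infty .
\]

Therefore $\int\ell(D)\,dP_n=\Ac(\nu_n)\le-\log I_n$ is bounded. For any $\Lambda_n\to\infty$, Markov's inequality gives $P_n(D>\Lambda_n)\to0$, and so $M_n(D>\Lambda_n)\to0$. Since the law of $y'$ is symmetric, $\nu_n(|y|>\Lambda_n)\le2M_n(D>\Lambda_n)\to0$. Thus the sequence is tight, and Prokhorov's theorem applies.
\end{proof}

\begin{theorem}\label{thm:main}
Let $d,m\ge2$ and assume \ref{A1}--\ref{A5}. Then the t-SNE energy has infinitely many critical values. In particular, it has infinitely many distinct critical points.
\end{theorem}

\begin{proof}
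By Lemma~\ref{lem:compact} and lower semicontinuity, $\Cc$ attains a minimum $e_k\le0$ on $\Sc_k$ for $1\le k\le\infty$. For finite $k$, the number $e_k$ is a critical value by Lemma~\ref{lem:crit}, and $e_k<e_\infty$ by Proposition~\ref{prop:tilt}.

Take minimizers along a sequence of $k$ realizing $\liminf_{k\to\infty}e_k$. By Lemmas~\ref{lem:compact} and~\ref{lem:limit}, a subsequence converges weakly to a member of $\Sc_\infty$, so $e_\infty\le\liminf e_k$. Thus the $e_k$ converge to $e_\infty$ without ever being equal to it, and they take infinitely many values.
\end{proof}

\begin{remark}[An atom at the origin]\label{rem:atom}
Theorem~\ref{thm:main} also holds when $0<\mu(\{0\})<1$. Lemmas~\ref{lem:limit}, \ref{lem:crit} and~\ref{lem:compact} are unaffected, and there are two cases.

If $e_\infty=0$, send the atom to $\pm a$ with equal probabilities and use $au_k$ elsewhere. This coupling lies in $\Sc_k$ and its energy is given by \eqref{eq:cosh}. So $e_k<e_\infty$, and the proof above applies.

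If $e_\infty<0$, let $\nu^0=\mu\otimes\delta_0$, and for $0\le t\le1$ let $e(t)$ be the minimum of $\Cc$ on the weakly closed set $\{\nu\in\Sc_\infty:\nu\ge t\nu^0\}$. The variation in Lemma~\ref{lem:crit} preserves this set, because $\tau$ is now rotation invariant and odd in $y$. So $e(t)$ is a critical value. The function $e$ is nondecreasing, and it is left-continuous by Lemma~\ref{lem:compact} and lower semicontinuity. It is right-continuous because $\Cc((1-\epsilon)\nu+\epsilon\nu^0)\to\Cc(\nu)$ for a minimizer $\nu$; the cross term is finite since \ref{A2} and \ref{A5} give $\ell(y)\le\ell(y-y')+\ell(y+y')+C$. Hence every number between $e(0)=e_\infty$ and $e(1)=0$ is a critical value.
\end{remark}

\section{Descent paths and critical maps}\label{sec:maps}

For a map $T$ put $F(T)(x)=\Ec[T](x,T(x))$. A \emph{descent path} is a family of maps $T_t$, $t\ge0$, with $\partial_tT_t(x)=-F(T_t)(x)$ for $\mu$-almost every $x$. This is the gradient flow of \citet{HM}, started from a map. We need the following cases of their Conjectures~9 and~15, for descent paths with $T_0$ bounded.
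\begin{enumerate}[label=(C\arabic*)]
\item\label{C1} $\sup_t\int|T_t|\,d\mu<\infty$.
\item\label{C2} Every weak limit of the couplings induced by $T_{t_n}$, with $t_n\to\infty$, is induced by a map.
\end{enumerate}
As in their proof, limits in \ref{C2} are taken along sequences of times.

Below, $\|\cdot\|_p$ is the norm of $L^p(\mu)$. The quantity $s(x)=\int\Xi(x,x')\,\mu(dx')$ is finite on a rotation invariant set of full measure. For $x$ in this set, $\Ec[\nu](x,\cdot)$ is bounded and Lipschitz, with constants at most $C(s(x)+1/I(\nu))$. Moreover
\begin{equation}\label{eq:cont}
\Ec[\nu_n](x,y_n)\to\Ec[\nu](x,y)\qquad\text{if $\nu_n\to\nu$ weakly and $y_n\to y$.}
\end{equation}
Indeed, replacing $\Xi$ by $\min(\Xi,N)$ makes the integrand bounded and continuous, at a cost of at most $2L\int(\Xi(x,x')-N)_+\,\mu(dx')$ for every coupling.

\begin{proposition}\label{prop:flow}
Every bounded Borel function $T_0:\R^d\to\R$ with $T_0\circ R_{\pi/k}=-T_0$ starts a descent path in $\Sc_k$ which satisfies
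\begin{equation}\label{eq:diss}
\Cc(T_t)+\int_0^t\|F(T_{t'})\|_2^2\,dt'\le\Cc(T_0)\qquad(t\ge0).
\end{equation}
\end{proposition}

\begin{proof}
Suppose first that $\Xi$ is bounded. The functions in the statement form a Banach space under the supremum norm. By \eqref{eq:odd}, $F$ maps this space to itself, and it is Lipschitz on bounded sets. The Picard--Lindel\"of theorem gives a local solution, and the chain rule gives equality in \eqref{eq:diss}. By \eqref{eq:L1} and Jensen's inequality,
\begin{equation}\label{eq:apriori}
\|T_t-T_{t'}\|_1\le4L|t-t'|,\qquad \log I(T_t)\ge-2L\|T_t\|_1 .
\end{equation}
So $\sup|F(T_t)|$ stays bounded on bounded time intervals, and the solution is global.

If $\Xi$ is unbounded, as it is for Gaussian $\mu$ and constant $\sigma$, apply this argument to $\min(\Xi,n)$. It gives paths $T^n_t$, all obeying \eqref{eq:apriori}. By the Prokhorov and Arzel\`a--Ascoli theorems, along a subsequence their couplings converge weakly for every $t$, say to $\nu_t$. Fix $x$ with $s(x)<\infty$. The scalar fields driving $T^n_t(x)$ are bounded and Lipschitz in $y$, uniformly in $n$ and locally uniformly in $t$. By \eqref{eq:cont} and the truncation bound following it, they converge pointwise to $-\Ec[\nu_t](x,\cdot)$. By Gr\"onwall's inequality, $T^n_t(x)$ converges to the solution $T_t(x)$ of $\dot y=-\Ec[\nu_t](x,y)$, $y(0)=T_0(x)$. Hence $T_t$ induces $\nu_t$ and is a descent path in $\Sc_k$. Fatou's lemma gives \eqref{eq:diss}.
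\end{proof}

Under \ref{C1} and \ref{C2}, the next statement is the theorem of Haridas and Murray. In that case the only earlier results used are Lemmas~\ref{lem:limit} and~\ref{lem:wave} and Proposition~\ref{prop:flow}, and $\sigma$ need only be invariant under the rotations $R_\alpha$.

\begin{theorem}\label{thm:maps}
Let $d,m\ge2$. Assume \ref{A1}--\ref{A4} and \ref{C2}, and either \ref{C1} or \ref{A5}. Then the t-SNE energy has infinitely many distinct critical points induced by maps.\footnote{\citet{HM} define equivalence of maps by the pointwise identity $T=\psi\circ\tilde T\circ\phi$, without asking that $\phi$ preserve $\mu$. After a change on a null set, our maps are distinct in that sense too. They take values in the line $\R$. Set $T(n,0,\dots,0)=n$ for integers $n\ge1$, and let $T(0)$ be a point off the line. Then $\psi$ must match the off-line points of the two ranges, so $\phi(0)=0$ and $\phi$ preserves $\mu$.}
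\end{theorem}

\begin{proof}
Fix $k$, and follow the descent path from a map $au_k$ of negative energy. Its couplings are weakly precompact, by \ref{C1} or by Lemma~\ref{lem:compact}. So $\Cc\ge\log I$ is bounded below along the path, and \eqref{eq:diss} gives times $t_n\to\infty$ with $\|F(T_{t_n})\|_2\to0$. Along a subsequence the couplings converge weakly to some $\nu_k\in\Sc_k$, and $\Cc(\nu_k)<0$. By \ref{C2}, $\nu_k$ is induced by a map $T$, which is nonzero because its energy is negative.

For continuous $f$ we have $\int\min(1,|T_{t_n}-f|)\,d\mu\to\int\min(1,|T-f|)\,d\mu$, and the right side can be made arbitrarily small by the choice of $f$. So $T_{t_n}\to T$ in measure. Along a further subsequence, $T_{t_n}\to T$ and $F(T_{t_n})\to0$ almost everywhere. By \eqref{eq:cont}, $\nu_k$ is a critical point.

Suppose that $\nu_k=(\phi_k\times\psi_k)_\sharp\nu_j$ for one $j$ and infinitely many $k$, with isometries $\phi_k,\psi_k$. All the marginals are symmetric about the origin, so $(\phi_k,\psi_k)$ lies in the compact group $O(d)\times O(m)$. A subsequence of these $\nu_k$ therefore converges weakly to a coupling equivalent to $\nu_j$ under orthogonal maps, and this limit is induced by a nonzero map. By Lemma~\ref{lem:limit} it is also invariant under $y\mapsto-y$, which forces the map to vanish. This contradiction shows that each equivalence class contains $\nu_k$ for only finitely many $k$.
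\end{proof}

\end{document}
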